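\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\Pb}{{\bf P}}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\mathop{\rm Var}}
\newcommand{\Ent}{\mathop{\rm Ent}}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf The exact exponent and the optimal remainder\\
in maximum likelihood estimation\\
of a partially discrete parameter.}

\vspace{5mm}
{\bf Abstract.}
\end{center}

A sample is drawn from a density whose parameter has a discrete component and a nuisance component. Let $Q_n$ be the probability that the maximum likelihood estimate misses the discrete component. We show that $n^{-1}\ln Q_n\to-I$, where $I$ is obtained by optimizing a Hellinger integral over measures on the nuisance space. If this space has dimension $d$ and the log-likelihood has smoothness $s$, then
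$$\ln Q_n=-nI+O\big(n^{d/(2d+2s)}\big).$$
No uniqueness or non-degeneracy is assumed, and the power is the best possible for every $d$ and $s$. Thus a Bahadur--Rao formula with a polynomial prefactor is false in general. It fails even for a mixture of two Gaussian clusters.

\vspace{3mm}
{\it Key words and phrases:} maximum likelihood, discrete parameter, nuisance parameter, large deviations, Hellinger integral, small ball probability, partial colouring, mixture.

\section{Introduction. The problem. Earlier results. Notation.}

Fix a measurable space $X$ with a $\sigma$-finite measure $\mu$, a compact metric space $B$ and an integer $N\ge1$. Put
$$\Theta=\{0,1,\dots,N\}\times B,\qquad \Theta_1=\{1,\dots,N\}\times B.$$
To each $\theta=(m,\beta)$ there corresponds a strictly positive probability density $f(x,\theta)$, continuous in $\theta$ for every $x$. We assume throughout that $f(\cdot,\theta)$ and $f(\cdot,0,\beta)$ define different laws whenever $\theta\in\Theta_1$ and $\beta\in B$.

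The variables $\xi,\xi_1,\xi_2,\dots$ are independent, with law $P$ and density $f(\cdot,\theta_0)$, where $\theta_0=(0,\beta_0)$. Let $(\hat\tau_n,\hat\beta_n)$ be any measurable maximum likelihood estimate (MLE) based on $\xi_1,\dots,\xi_n$, and let
$$Q_n=\Pb(\hat\tau_n\ne0).$$

{\bf We determine the exponent of $Q_n$ and the best possible order of the remainder in $\ln Q_n$.}

\vspace{2mm}
For two simple hypotheses the exponent is due to Chernoff \cite{Ch}, and the prefactor $n^{-1/2}$ to Bahadur and Rao \cite{BR}. For finite $\Theta$, Choirat and Seri \cite{CS} found the exponent and bounded the prefactor by two powers of $n$.

The problem with a nuisance parameter was posed by Ostrovsky, Sirota and Zeldin \cite{OSZ}. Their Theorem 2.1 places the limit points of $n^{-1}\ln Q_n$ between two infima of an action functional. Its proof compares the points of $\Theta_1$ with $\theta_0$ alone, whereas the MLE compares them with all points $(0,\beta)$. Its upper bound is unaffected by this, but its lower bound can fail (Example C). Also, its hypotheses force $\Theta_1$ to be finite (Remark 2.1).

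The closest later work is that of Li, Liu and Ying \cite{LLY}. Besides the worst-case exponent, they obtain $\ln Q_n$ up to $o(n)$ at a fixed true parameter (their Theorem 9, which also allows families that are not separated). They assume smooth Euclidean families whose likelihood equations have a unique solution under a tilted law, and their exponent is computed from a single nuisance value. We remove the uniqueness assumption and replace $o(n)$ by the optimal remainder, which to our knowledge was not known. Related results are the upper bounds for order estimation in \cite{Cha} and the polynomial refinements for composite tests in \cite{VE}.

For one fixed alternative the error event is convex. Here we use the classical method of dominating points and $I$-projections \cite{Ney,Cs,EK,Ku}. For high minima of {\it Gaussian} processes, Chakrabarty and Samorodnitsky \cite{CSa} showed that an optimal measure with $k$ atoms gives a prefactor of degree $k$. Wu, Chakrabarty and Samorodnitsky \cite{WCS} linked the correction in the non-smooth case to a small ball problem; see also \cite{DHN}. We take this link from them. Our sums are not Gaussian, and we need their probabilities at a scale far below $\sqrt n$. We reach it with the entropy method of Beck and Spencer \cite{Be,Sp} and with repeated halving, both from discrepancy theory \cite{Ma}.

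\vspace{2mm}
We write $\|\cdot\|$ for the supremum norm and $\langle\nu,u\rangle=\int u\,d\nu$. Inequalities between functions are pointwise. The letters $c,C$ denote positive constants that may change from line to line. Put
$$\eta(x,\theta)=\ln\frac{f(x,\theta)}{f(x,\theta_0)},\qquad L_n(\theta)=\sum_{i=1}^n\eta(\xi_i,\theta),\qquad A_b=\{x:\max_\Theta|\eta(x,\theta)|\le b\}.$$
The sets $A_b$ increase to $A_\infty=X$. For $\theta\in\Theta_1$ define elements of $C(B)$ by
$$g_\theta(x)(\beta)=\eta(x,\theta)-\eta(x,0,\beta),\qquad S_n^\theta=\sum_{i=1}^ng_\theta(\xi_i).$$
However ties are broken,
$$\Pb(\exists\theta\in\Theta_1:S^\theta_n>0)\le Q_n\le\Pb(\exists\theta\in\Theta_1:S^\theta_n\ge0).\eqno(1.1)$$
For a finite measure $\nu\ge0$ on $B$, introduce the Hellinger integral $H$ and the exponents
$$H(\theta,\nu)=\E\,e^{\langle\nu,g_\theta(\xi)\rangle},\qquad J(\theta)=-\ln\min_{\nu}H(\theta,\nu),\qquad I=\inf_{\theta\in\Theta_1}J(\theta).\eqno(1.2)$$
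The minimum exists by Lemma 2.1. We call a minimizer a {\it multiplier} for $\theta$, and we call $\theta$ {\it optimal} if $J(\theta)=I$.

\section{Main result: the exponent and the optimal remainder.}

For the exponent, either of two conditions suffices. Both concern $\Theta_1$ only.

\vspace{2mm}
{\bf (A1)} For every $t>0$, each $\theta\in\Theta_1$ has a neighbourhood $U$ such that $\E\sup_{\theta'\in U}[f(\xi,\theta')/f(\xi,\theta)]^t<\infty$.

{\bf (A2)} $B\subset\R^d$, and $|\eta(x,m,\beta)-\eta(x,m,\beta')|\le F(x)|\beta-\beta'|^a$ for $m\ge1$, where $a>0$ and $F(\xi)$ has all moments.

\vspace{2mm}
Condition (A1) is automatic for finite $\Theta_1$. It also follows from condition (2.4) of \cite{OSZ}, namely $\E\exp(t\max_{\Theta_1}|\eta(\xi,\theta)|)<\infty$ for all $t$.

\vspace{2mm}
{\bf Theorem 2.1.} {\it One always has $0<I<\infty$ and $\liminf n^{-1}\ln Q_n\ge-I$. Under (A1) or (A2),}
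$$\lim_{n\to\infty}n^{-1}\ln Q_n=-I.$$

For the remainder, let $B$ be a closed subset of the torus $\T^d=\R^d/\mathbb Z^d$. After rescaling, this covers all compact subsets of $\R^d$. Fix $2\le p<\infty$ and $s>d/p$. Let $\Lambda=\Lambda^s_p$ be the Nikol'skii--Besov space $B^s_{p,\infty}(\T^d)$. It contains the H\"older--Zygmund class $C^s$, so H\"older smoothness of any order $s>0$ is covered by taking $p$ large. Put
$$\gamma=\frac{d}{2d+2s}.$$

{\bf (B1)} Each $\eta(x,m,\cdot)$ extends, measurably in $x$, to a function on $\T^d$ with $\Lambda$-norm at most $F(x)$, and $\E\exp(F(\xi)^\epsilon)<\infty$ for some $\epsilon>0$.

{\bf (B2)} For some optimal $\theta$, some multiplier $\nu$ for it and some $\epsilon>0$,
$$\E\exp\big(\langle\nu,g_\theta(\xi)\rangle+\epsilon\|g_\theta(\xi)\|\big)<\infty.$$

Condition (B2) is automatic if $\max_\Theta|\eta(\xi,\theta)|$ has all exponential moments. Indeed, $H$ is then jointly continuous, so $J$ is continuous by Lemma 2.1 and attains its infimum.

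The last condition describes models in which the remainder is as large as possible. It says that the multipliers are spread out and that the likelihood is no smoother than $s$.

\vspace{2mm}
{\bf (C)} There are a cube $D\subset B$ and constants $\epsilon,c_1,b>0$ with $P(A_b)>0$ such that the following holds. Every $\theta$ with $J(\theta)\le I+\epsilon$ has a multiplier $\nu\ge c_1{\bf 1}_D\,d\beta$. Every smooth $\phi$ supported in $D$ with $\int\phi=0$ satisfies
$$\Var\Big(\int\phi(\beta)\,\eta(\xi,0,\beta)\,d\beta\ \Big|\ \xi\in A_b\Big)\ge c_1\sum_{l\in\mathbb Z^d\setminus\{0\}}|\hat\phi(l)|^2\,|l|^{-2s-d}.\eqno(2.1)$$

{\bf Theorem 2.2.} {\it Assume (B1) and (B2).

(a) For all large $n$,
$$-Cn^{\gamma}\le\ln Q_n+nI\le C\ln n.\eqno(2.2)$$

(b) If (C) holds as well, then for all large $n$,
$$-Cn^{\gamma}\le\ln Q_n+nI\le-cn^{\gamma}.\eqno(2.3)$$

(c) For all $d\ge1$ and $s>0$ there is a model whose log-likelihood is bounded in $C^s(\T^d)$ and which satisfies (B1), (B2) and (C). Hence $\gamma$ cannot be lowered.}

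\vspace{2mm}
Parts (a) and (b) are proved in Section 3, and part (c) in Example A. We begin with two lemmas. The first shows that the law of the alternative itself supplies an interior point of the error event, without any moment assumption. Put
$$H_b(\theta,\nu)=\E\big[e^{\langle\nu,g_\theta(\xi)\rangle};\,\xi\in A_b\big].$$

{\bf Lemma 2.1.} {\it There are positive constants $b_0,c_0,C_0$ such that, for every $\theta\in\Theta_1$, some probability $R$ carried by $A_{b_0}$ satisfies
$$dR/dP\le e^{C_0},\qquad \int g_\theta\,dR\ge c_0.$$
For $b_0\le b\le\infty$ the function $H_b(\theta,\cdot)$ attains its minimum, and every minimizer has mass at most $M=C_0/c_0$. Moreover $c_0\le J(\theta)\le C_0$.}

\vspace{2mm}
{\bf Proof.} By Scheff\'e's lemma the law $P_\theta$ with density $f(\cdot,\theta)$ is continuous in $\theta$ in total variation. By compactness,
$$\rho=\max_{\theta\in\Theta_1,\ \beta\in B}\int\sqrt{f(x,\theta)f(x,0,\beta)}\,d\mu\in(0,1).$$
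Dini's theorem gives $b_0$ with $P_\theta(A_{b_0})\ge\sqrt\rho$ for all $\theta$. Take $R=P_\theta(\cdot\mid A_{b_0})$, $c_0=-\ln\rho$ and $C_0=b_0+c_0/2$. The bound on $dR/dP$ is immediate. By Jensen's inequality,
$$\int g_\theta(x)(\beta)\,dR\ge-2\ln\int\sqrt{\frac{f(x,0,\beta)}{f(x,\theta)}}\,dR\ge-2\ln\frac{\rho}{\sqrt\rho}=c_0.$$
A second use of Jensen's inequality gives $H_b(\theta,\nu)\ge\exp(c_0\nu(B)-C_0)$. Since $H_b(\theta,0)\le1$, only masses $\nu(B)\le M$ matter. These measures form a weakly compact set, on which $H_b(\theta,\cdot)$ is lower semicontinuous by Fatou's lemma. So the minimum exists, and $J\le C_0$. Finally $H(\theta,\frac12\delta_{\beta_0})\le\rho$, so $J\ge c_0$. $\Box$

\vspace{2mm}
{\bf Lemma 2.2.} {\it Fix $\theta\in\Theta_1$ and $b\in[b_0,\infty]$. Let $\nu$ minimize $H_b(\theta,\cdot)$, and put
$$dG=H_b(\theta,\nu)^{-1}e^{\langle\nu,g_\theta\rangle}{\bf 1}_{A_b}\,dP.$$
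Suppose that $\|g_\theta\|$ has an exponential moment under $G$, as it does when $b<\infty$. Then $\bar g=\int g_\theta\,dG$ satisfies $\bar g\ge0$ and $\langle\nu,\bar g\rangle=0$. If $\delta$ is large enough and $r=\lceil4\delta/c_0\rceil<n$, then
$$Q_n\ge\tfrac12\,H_b(\theta,\nu)^n\,e^{-M\delta-C_0r}\;\Pb_G\big(\|S^\theta_{n-r}-(n-r)\bar g\|\le\delta\big).\eqno(2.4)$$
Here $\Pb_G$ refers to independent observations with law $G$.}

\vspace{2mm}
{\bf Proof.} Differentiate $H_b(\theta,\nu+t\delta_\beta)$ at $t=0+$ and $H_b(\theta,(1+t)\nu)$ at $t=0$. This gives the two properties of $\bar g$.

On the event in (2.4) we therefore have $S^\theta_{n-r}\ge-\delta$ and $\langle\nu,S^\theta_{n-r}\rangle\le M\delta$. By a change of measure, $\Pb(S^\theta_{n-r}\ge-\delta)$ is at least $H_b(\theta,\nu)^{n-r}e^{-M\delta}$ times the $\Pb_G$-probability of that event.

Apply the law of large numbers in $C(B)$ under $R$. For large $r$ it shows that the last $r$ observations contribute at least $c_0r/2\ge2\delta$, with $\Pb$-probability at least $\frac12e^{-C_0r}$. When both events occur, $S_n^\theta\ge\delta>0$. Now use (1.1) and $H_b(\theta,\nu)\le1$. $\Box$

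\vspace{2mm}
{\bf Proof of Theorem 2.1.} Lemma 2.1 gives $0<I<\infty$. In (2.4) take $b<\infty$, a minimizer $\nu_b$, and $\delta=\epsilon n$. The last factor tends to one by the law of large numbers. Letting $\epsilon\to0$, we get
$$\liminf n^{-1}\ln Q_n\ge\ln H_b(\theta,\nu_b).$$
Let $b\to\infty$ along a sequence on which $\nu_b$ converges weakly, say to $\nu$. Fatou's lemma gives $\liminf H_b(\theta,\nu_b)\ge H(\theta,\nu)\ge e^{-J(\theta)}$. As $\theta$ is arbitrary, the lower bound follows.

For any finite $T\subset\Theta_1$ and $z\ge0$, (1.1) gives
$$Q_n\le\Pb\big(\max_{\Theta_1}L_n>\max_TL_n+z\big)+\sum_{\theta\in T}\Pb(S_n^\theta\ge-z).\eqno(2.5)$$
Markov's inequality, applied with a multiplier, gives
$$\Pb(S_n^\theta\ge-z)\le e^{Mz-nJ(\theta)}.\eqno(2.6)$$
Take $z=\epsilon n$.

Under (A1), choose $t$ with $2e^{-t\epsilon}\le e^{-I}$. By dominated convergence, the neighbourhoods in (A1) can be shrunk until the expectations are at most $2$. Let $T$ consist of the centres of a finite subcover. By Markov's inequality the first term in (2.5) is at most $|T|e^{-nI}$.

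Under (A2), let $T$ be an $e^{-\epsilon n}$-net of $\Theta_1$ with $|T|\le Ce^{d\epsilon n}$. The first term is at most $n\Pb(F(\xi)>\epsilon e^{a\epsilon n})$, which is below $e^{-nI}$ for large $n$.

In both cases $\limsup n^{-1}\ln Q_n\le-I+C\epsilon$, with $C$ independent of $\epsilon$. $\Box$

\vspace{2mm}
{\bf Remark 2.1.} Besides its condition (2.4), the main theorem of \cite{OSZ} assumes that $\Psi(Z)=\ln\E\exp\int_{\Theta_1}\eta\,dZ$ grows faster than linearly in the total variation of $Z$. This is impossible for infinite $\Theta_1$. Take distinct points $\theta_1,\dots,\theta_k$. For some choice of signs, the charge $Z_k=k^{-1}\sum\pm\delta_{\theta_i}$ has variation one and $\E(\int\eta\,dZ_k)^2\le C/k$. Dominated convergence then gives $\Psi(tZ_k)\to0$ for every $t$.

\section{Non-asymptotic estimates.}

{\bf A. Lower bound.}

\vspace{2mm}
We use the following standard facts \cite{Me}, \cite[Section 4.3]{GN}. Expand $u\in\Lambda$ in a sufficiently regular periodic wavelet basis normalized in $L^\infty$. At level $j\ge0$ there are at most $C2^{jd}$ coefficients $u_{jk}$. The norm of $\Lambda$ may be taken to be the first expression below, and the second inequality holds:
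$$\|u\|_\Lambda=\sup_j2^{j(s-d/p)}\Big(\sum_k|u_{jk}|^p\Big)^{1/p},\qquad\|u\|\le C\sum_j\max_k|u_{jk}|.\eqno(3.1)$$
Also, $\Lambda$ embeds in $C^a$ for some $a\in(0,1)$.

\vspace{2mm}
{\bf Theorem 3.1.} {\it Let $Y,Y_1,Y_2,\dots$ be i.i.d.\ random functions in $C(\T^d)$, and let $\|Y\|_\Lambda$ have all moments. Then for all large $n$,}
$$\Pb\Big(\Big\|\sum_{i=1}^n(Y_i-\E Y)\Big\|\le Cn^\gamma\Big)\ge\exp(-Cn^\gamma).$$

The proof needs two lemmas, whose constants depend only on $d,s,p$. Put $\alpha=d/s$. Let $y_i$ be finitely many non-random elements of $\Lambda$ with $\sum\|y_i\|_\Lambda^2\le v^2$. Let $\zeta_i$ be independent fair signs. Let $\chi_i$ be independent and take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$.

\vspace{2mm}
{\bf Lemma 3.1.} {\it We have $\E\|\sum\zeta_iy_i\|\le Cv$. For $0<\tau\le v$,}
$$\Pb\Big(\Big\|\sum\chi_iy_i\Big\|\le\tau\Big)\ge\exp\big(-C(v/\tau)^\alpha\big).$$

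{\bf Proof.} Put $Z=\frac12\sum\zeta_iy_i$ and $\sigma_{jk}^2=\sum_i(y_i)_{jk}^2$. Minkowski's inequality in $\ell^{p/2}$ gives the case $q=p$ of
$$\sum_k\sigma_{jk}^q\le Cv^q2^{j(d-sq)},\qquad0<q\le p,\eqno(3.2)$$
and H\"older's inequality gives the other cases. By (3.1) and Khintchine's inequality,
$$\E\|Z\|\le C\sum_j\Big(\sum_k\sigma_{jk}^p\Big)^{1/p}\le Cv.$$

Next let $V$ satisfy $\E V^2\le r^2$ and $\Pb(|V|\ge t)\le2e^{-t^2/(2r^2)}$, and let $K$ be the integer nearest to $V$. We claim that its Shannon entropy satisfies
$$\Ent K\le C_qr^q\qquad\hbox{for every }q>0.\eqno(3.3)$$
For $r\ge1$, comparison with the weights $(1+|z|)^{-2}$, $z\in\mathbb Z$, gives
$$\Ent K\le C+2\E\ln(1+|K|)\le C+2\ln(1+2r).$$
For $r<1$, use $\Pb(K=z)\le2e^{-z^2/(8r^2)}$ for $z\ne0$, together with $-x\ln x\le\min(1-x,\sqrt x)$. They give $\Ent K\le Ce^{-1/(16r^2)}$. This proves (3.3).

Fix $\kappa\in(0,s-d/p)$, and define $j_0\ge0$ by $2^{j_0s}\le v/\tau<2^{(j_0+1)s}$. Put $\tau_j=c\tau2^{-\kappa|j-j_0|}$. Let $K_{jk}$ be the integer nearest to $Z_{jk}/\tau_j$. Hoeffding's inequality allows us to apply (3.3) with $r=\sigma_{jk}/\tau_j$. With (3.2) we get
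$$\sum_k\Ent K_{jk}\le C\,2^{jd}\,2^{q(\kappa|j-j_0|-s(j-j_0))}.$$
Take $q=p$ for $j\ge j_0$, and $q=d/(2s+2\kappa)$ for $j<j_0$. The bound then decreases geometrically on both sides of $j_0$. The whole array ${\cal K}=(K_{jk})$ takes finitely many values, and by subadditivity
$$\Ent{\cal K}\le C2^{j_0d}\le C(v/\tau)^\alpha.$$

Let $(Z',{\cal K}')$ be an independent copy of $(Z,{\cal K})$. By Jensen's inequality, $\Pb({\cal K}={\cal K}')\ge e^{-\Ent{\cal K}}$. On this event $\|Z-Z'\|\le C\sum\tau_j\le\tau$, if $c$ is small. Finally, $Z-Z'$ has the law of $\sum\chi_iy_i$. $\Box$

\vspace{2mm}
{\bf Lemma 3.2.} {\it If in addition $\|y_i\|_\Lambda\le b$ for all $i$, and $2b\le\tau\le v$, then}
$$\Pb\Big(\Big\|\sum\zeta_iy_i\Big\|\le C\tau\Big)\ge\exp\big(-C(v/\tau)^\alpha\big)-2\exp\big(-\tau^2/(3b^2)\big).$$

{\bf Proof.} Let $t^*\ge0$ be the largest integer with $2^{-t^*}v^2\ge\tau^2$. We generate the signs in stages. Let ${\cal I}_0$ be the set of all indices. At stage $t<t^*$, give each $i\in{\cal I}_t$ a fresh copy of $\chi_i$. Non-zero values are final, and the indices that receive zero form ${\cal I}_{t+1}$. At stage $t^*$, give fair signs to ${\cal I}_{t^*}$. The final signs are independent and fair.

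Call ${\cal I}_t$ {\it heavy} if $\sum_{i\in{\cal I}_t}\|y_i\|_\Lambda^2>2^{1-t}v^2$. Indices belong to ${\cal I}_t$ independently with probability $2^{-t}$. By the multiplicative Chernoff bound, the probability that some ${\cal I}_t$ is heavy is at most
$$\sum_{t\le t^*}\exp\big(-2^{-t}v^2/(3b^2)\big)\le2\exp\big(-\tau^2/(3b^2)\big).\eqno(3.4)$$

Call a stage $t<t^*$ successful if ${\cal I}_t$ is heavy or if the contribution of this stage has norm at most $2^{-t/4}\tau$. Given the past, Lemma 3.1 bounds the probability of success from below by $\exp(-C2^{-t\alpha/4}(v/\tau)^\alpha)$.

Call the last stage successful if ${\cal I}_{t^*}$ is heavy or if its contribution has norm at most $C\tau$. Since $2^{1-t^*}v^2<4\tau^2$, the first assertion of Lemma 3.1 gives this a conditional probability of at least $\frac12$.

Hence all stages succeed with probability at least $\exp(-C(v/\tau)^\alpha)$. If no set is heavy, the total then has norm at most $C\tau$. It remains to subtract (3.4). $\Box$

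\vspace{2mm}
{\bf Proof of Theorem 3.1.} Put $\delta=n^\gamma$ and $b=\delta^{1/4}$. The value of $\gamma$ is chosen so that
$$(\sqrt n/\delta)^\alpha=\delta.\eqno(3.5)$$
For large $n$ we have $\Pb(\|Y\|_\Lambda>b)\le n^{-4}$. Conditioning all $n$ summands on $\|Y_i\|_\Lambda\le b$ costs a factor of at most $2$ and moves their mean by $O(n^{-2})$. So we may assume that $\|Y\|_\Lambda\le b$ and $\E\|Y\|_\Lambda^2\le\omega^2$, with $\omega\ge1$ independent of $n$.

Choose $\ell$ with $n\le2^\ell<2n$, and put $n_l=2^ln$. Start with an i.i.d.\ sample ${\cal Y}_\ell$ of size $n_\ell$. Obtain ${\cal Y}_l$ from ${\cal Y}_{l+1}$ by splitting it into consecutive pairs and keeping one member of each pair, chosen by a fair coin. Each ${\cal Y}_l$ is an i.i.d.\ sample of size $n_l$. The sample means satisfy
$$\bar Y_l-\bar Y_{l+1}=\frac1{2n_l}\sum_{i=1}^{n_l}\zeta_iy_i,$$
where the $y_i$ are the differences within the pairs.

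Call ${\cal Y}_{l+1}$ heavy if the sample mean of $\|Y\|_\Lambda^2$ exceeds $2\omega^2$. By the Chernoff bound this has probability at most $e^{-n/(3b^2)}\le e^{-\delta^{3/2}/3}$.

If ${\cal Y}_{l+1}$ is not heavy, then $\sum\|y_i\|_\Lambda^2\le8\omega^2n_l$ and $\|y_i\|_\Lambda\le2b$. Apply Lemma 3.2 with $\tau=2^{3l/4}\delta$ and $v=\max(\tau,3\omega\sqrt{n_l})$. By (3.5),
$$(v/\tau)^\alpha\le1+C2^{-l\alpha/4}\delta.$$
The subtracted term is at most $2e^{-\delta^{3/2}/12}$, which for large $n$ is less than half of the main term. Thus, given the past,
$$\|\bar Y_l-\bar Y_{l+1}\|\le C2^{-l/4}\delta/n\eqno(3.6)$$
holds with probability at least $\exp(-C-C2^{-l\alpha/4}\delta)$.

Symmetrization and Lemma 3.1 give $\E\|\bar Y_\ell-\E Y\|\le C\omega/\sqrt{n_\ell}\le C/n$. So $\|\bar Y_\ell-\E Y\|\le C/n$ with probability at least $\frac12$, after enlarging $C$. As before, declare a halving successful if its input is heavy or (3.6) holds. Multiply the conditional probabilities, subtract the probability of a heavy sample, and sum (3.6) over $l$:
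$$\Pb\big(\|\bar Y_0-\E Y\|\le C\delta/n\big)\ge\tfrac12e^{-C\ell-C\delta}-\ell e^{-\delta^{3/2}/3}.$$
Since $\ell=O(\ln n)$, the theorem follows. $\Box$

\vspace{2mm}
{\bf Proof of the lower bounds in Theorem 2.2.} Apply Lemma 2.2 with $b=\infty$ and the pair $(\theta,\nu)$ from (B2). Then $H_\infty(\theta,\nu)=e^{-I}$. Since $\langle\nu,g_\theta\rangle\le M\|g_\theta\|$, condition (B2) gives $dG/dP\in L^{1+\epsilon/M}(P)$. By (B1) and H\"older's inequality, $F$ has all moments under $G$.

The function $g_\theta(x)$ extends to $\T^d$ with $\Lambda$-norm at most $CF(x)$. Take $\delta$ in (2.4) to be a large multiple of $n^\gamma$, and apply Theorem 3.1 to $n-r$ observations with law $G$. We obtain $Q_n\ge\exp(-nI-Cn^\gamma)$. $\Box$

\vspace{3mm}
{\bf B. Upper bound.}

\vspace{2mm}
The next estimate improves (2.6) in an arbitrary model. It adapts Esseen's Fourier method for concentration functions \cite{Es}, with a constant that does not depend on the dimension $k$.

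\vspace{2mm}
{\bf Theorem 3.2.} {\it Let $\nu$ be a multiplier for $\theta$. Let $\nu_1,\dots,\nu_k$ be signed measures whose variations satisfy $\sum|\nu_j|\le\nu$. Put $W=(\langle\nu_j,g_\theta\rangle)_{j\le k}$. Fix $0<b<\infty$ with $P(A_b)>0$, and suppose that the covariance matrix of $W$ under $P(\cdot\mid A_b)$ has all eigenvalues at least $\sigma^2>0$. Then for all $n\ge1$ and $z\ge0$,
$$\Pb(S_n^\theta\ge-z)\le e^{Mz-nJ(\theta)}\Big(\frac{C}{\sigma\sqrt n}\Big)^k,\eqno(3.7)$$
where $C$ depends only on $M$, $b$ and $P(A_b)$.}

\vspace{2mm}
{\bf Proof.} Let $dG=e^{J(\theta)+\langle\nu,g_\theta\rangle}dP$ and $U_j=\langle\nu_j,S_n^\theta+z\rangle$. When $S_n^\theta+z\ge0$, we have $\langle\nu,S_n^\theta\rangle\ge\sum|U_j|-Mz$. Therefore
$$\Pb(S_n^\theta\ge-z)\le e^{Mz-nJ(\theta)}\,\E_G\prod_je^{-|U_j|}.$$

Put $u_0=1/(4Mb)$, and let $\Delta\ge0$ be the Fej\'er kernel with spectrum $[-u_0,u_0]$. The convolution of $e^{-|x|}$ with $\Delta$ is at least $e^{-|x|}\int e^{-|y|}\Delta(y)\,dy$. So $e^{-|x|}$ has a majorant whose Fourier transform is bounded and supported in $[-u_0,u_0]$. If $\varphi$ is the characteristic function of $W$ under $G$, Fourier inversion gives
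$$\E_G\prod_je^{-|U_j|}\le C^k\int_{[-u_0,u_0]^k}|\varphi(u)|^n\,du.$$

On $A_b$ we have $\sum_j|W_j|\le2Mb$ and $dG/dP\ge e^{-2Mb}$. So for $x,x'\in A_b$ and $u$ in the cube, $|u\cdot(W(x)-W(x'))|\le1$. Since $1-\cos y\ge y^2/3$ for $|y|\le1$,
$$1-|\varphi(u)|^2=\iint\big[1-\cos u\cdot(W(x)-W(x'))\big]\,dG\,dG\ge\tfrac23e^{-4Mb}P(A_b)^2\sigma^2|u|^2.$$
Thus $|\varphi(u)|^n\le e^{-cn\sigma^2|u|^2}$ on the cube, and integration gives (3.7). $\Box$

\vspace{2mm}
{\bf Proof of the upper bounds in Theorem 2.2.} By (B1), the probability that $F(\xi_i)>n^{2/\epsilon}$ for some $i\le n$ is at most $Cne^{-n^2}$. Outside this event, $L_n$ is H\"older of order $a$ with constant at most $Cn^{1+2/\epsilon}$. Hence there is a non-random net $T$ of polynomial size for which (2.5) gives
$$Q_n\le Cne^{-n^2}+n^C\sup_{\theta\in\Theta_1}\Pb(S_n^\theta\ge-1).\eqno(3.8)$$
Together with (2.6), this proves (a).

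Now assume (C). Points with $J(\theta)>I+\epsilon$ are handled by (2.6). For the others we use Theorem 3.2. Fix a smooth $\psi\not\equiv0$ with compact support in $(0,1)^d$, $\int\psi=0$ and $|\psi|\le c_1$. Divide $D$ into $k=h^d$ equal cubes. Let $\psi_j$ be the affine copy of $\psi$ on the $j$-th cube, and put $\nu_j=\psi_j\,d\beta$. Then $\sum|\nu_j|\le\nu$.

For $\phi=\sum u_j\psi_j$, the supports being disjoint,
$$\|\phi\|_2^2=ch^{-d}|u|^2,\qquad\|\nabla\phi\|_2^2\le Ch^2\|\phi\|_2^2.$$
Hence at least half of $\|\phi\|_2^2$ is carried by the frequencies $0<|l|\le Ch$. Since $\int\phi=0$, we have $u\cdot W=-\int\phi(\beta)\eta(x,0,\beta)\,d\beta$. By (2.1) its conditional variance is at least $ch^{-2s-2d}|u|^2$.

So (3.7) holds with the last factor $(Ch^{s+d}/\sqrt n)^{h^d}$, uniformly in $\theta$. Take $h=\lfloor c'n^{1/(2s+2d)}\rfloor$, with $c'$ so small that the base is at most $1/e$. The factor is then at most $e^{-cn^\gamma}$, and (3.8) proves (b). $\Box$

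\vspace{2mm}
{\bf Corollary 3.1.} {\it Let $\Theta_1$ contain only finitely many distinct densities. Suppose that each optimal $\theta$ has a multiplier whose support contains points $\beta_1,\dots,\beta_k$ such that the random variables $1,g_\theta(\xi)(\beta_1),\dots,g_\theta(\xi)(\beta_k)$ are linearly independent. Then $Q_n=O(n^{-k/2}e^{-nI})$.}

\vspace{2mm}
{\bf Proof.} Consider the vectors $u$ for which $\sum u_jg_\theta(\cdot)(\beta_j)$ is a.s.\ constant on $A_b$. They form subspaces that decrease with $b$ and have zero intersection, so they vanish for large $b$. Fix such a $b$.

Let $\nu_j$ be the restrictions of $\nu$ to small disjoint neighbourhoods of the $\beta_j$. As these shrink, $\langle\nu_j,g_\theta\rangle/\nu_j(B)\to g_\theta(\cdot)(\beta_j)$ boundedly on $A_b$. Hence the covariance matrix in Theorem 3.2 is non-degenerate for small enough neighbourhoods. Use (1.1), with (3.7) for optimal $\theta$ and (2.6) for the others. $\Box$

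\section{Examples.}

{\bf A. Location families on the torus. Proof of Theorem 2.2(c).}

\vspace{2mm}
Let $X=B=\T^d$ with Lebesgue measure. Take a real $w\in\Lambda^s_p$ with
$$\hat w(0)=0,\qquad|\hat w(l)|\ge c|l|^{-s-d/2}\quad(l\ne0).\eqno(4.1)$$
The function $\Phi(t)=\ln\int e^{tw}dx$ is strictly convex, has its minimum at $0$, and tends to infinity in both directions. So $\Phi(-\lambda)=\Phi(1)$ for some $\lambda>0$. Put $N=1$, $\beta_0=0$ and
$$f(x,0,\beta)=e^{w(x-\beta)-\Phi(1)},\qquad f(x,1,\beta)=e^{-\lambda w(x)-\Phi(1)}.$$
The two families are disjoint. Otherwise $e^{-2\pi il\cdot\beta}=-\lambda$ for all $l\ne0$, and comparing $l$ with $2l$ gives $\lambda^2=-\lambda$. Condition (B1) holds with constant $F$, and (B2) follows.

Here $g_\theta(x)(\beta)=-\lambda w(x)-w(x-\beta)$ has zero integral in $x$. By Jensen's inequality,
$$H(\theta,\nu)=e^{-\Phi(1)}\int e^{w+\langle\nu,g_\theta\rangle}dx\ge e^{-\Phi(1)},$$
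with equality for $\nu=\lambda^{-1}d\beta$. So this measure is a multiplier and $I=\Phi(1)$.

For large $b$ we have $A_b=X$. The integral in (2.1) equals $(\phi*w)(\xi)$. The density of $P$ is bounded below, so its variance is at least $c\sum|\hat\phi(l)\hat w(l)|^2$. Thus (C) holds, and so does (2.3).

It remains to find $w\in C^s$ satisfying (4.1). The Rudin--Shapiro signs $r_l$ satisfy $|\sum_{0\le l<h}r_le^{ilt}|\le C\sqrt h$ for all $h$ and $t$ \cite{Ru}. Put
$$V_j(x)=\prod_{i=1}^d\ \sum_{|l|<2^j}r_{|l|}e^{2\pi\sqrt{-1}\,lx_i},\qquad w=\sum_{j\ge1}2^{-j(s+d/2)}(V_j-V_{j-1}).$$
Then $w$ is real and satisfies (4.1). Its $j$-th term is a trigonometric polynomial of degree less than $2^j$ in each variable, with norm at most $C2^{-js}$. By the Bernstein--Zygmund theorem, $w\in C^s$. $\Box$

\vspace{2mm}
An elementary instance is the normal law on the circle: $d=1$ and $w(x)=\frac1{12}-{\rm dist}(x,\mathbb Z)^2$. Here $|\hat w(l)|=1/(2\pi^2l^2)$, so we may take $p=2$ and $s=3/2$. Therefore
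$$e^{-nI-Cn^{1/5}}\le Q_n\le e^{-nI-cn^{1/5}}.$$
In these examples $\delta_0/(1+\lambda)$ is a multiplier too. So not knowing $\beta_0$ leaves the exponent unchanged, yet it makes the prefactor stretched exponential.

\vspace{3mm}
{\bf B. Two clusters or one.}

\vspace{2mm}
Let $X=\R^3$, $B=\{|\beta|\le1/4\}$ and $N=1$. Let $f(\cdot,0,\beta)$ be the equal mixture of the normal laws with means $\pm\beta$ and identity covariance. Let $f(\cdot,1,\beta)$ be the centred normal density with twice that covariance. We claim that {\it for every sufficiently small $\beta_0$, every $\epsilon>0$ and every $k$,}
$$e^{-n^\epsilon}\le Q_ne^{nI}\le n^{-k}\qquad\hbox{\it for all large }n.\eqno(4.2)$$

Write $H^{\beta_0}(\nu)$ for $H(\theta,\nu)$, and $u_\nu(x)=\int\ln\cosh(\beta\cdot x)\,d\nu$. We have
$$g_\theta(x)(\beta)=\tfrac14|x|^2-\tfrac32\ln2-\ln\cosh(\beta\cdot x)+\tfrac12|\beta|^2,\qquad H^{\beta_0}\ge e^{-|\beta_0|^2/2}H^0.$$
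If $\nu(B)>2$, then $H^{\beta_0}(\nu)=\infty$. If $\nu(B)=2$, then $u_\nu\le|x|^2/16$, and so $H^{\beta_0}(\nu)\ge e^{-1/32}2^{-3}8^{3/2}>1$. Hence multipliers have mass less than $2$, which gives (B2). The $\beta$-derivatives of $\eta$ grow polynomially in $x$, so (B1) holds for every $s$ after a smooth cut-off. Theorem 2.2(a) gives the left inequality in (4.2).

We now show that multipliers have infinite support when $\beta_0$ is small. By strict convexity of the exponential, all multipliers give the same function $\langle\nu,g_\theta\rangle$. Hence $u_\nu$ is invariant under the rotations that fix $\beta_0$.

If $\nu$ has finite support, then $\lim_{t\to\infty}u_\nu(tx)/t=\int|\beta\cdot x|\,d\nu$ fails to be differentiable exactly on finitely many planes $\beta^\perp$. The invariance then forces $\nu$ to lie on the line through $\beta_0$, and at the origin if $\beta_0=0$.

Suppose that this happens along a sequence $\beta_0\to0$, which we may take on the $x_3$-axis. A subsequence of the multipliers converges weakly to a measure $\nu$ on that axis. Let $\nu'$ be a multiplier for $\beta_0=0$, and let $0<t<1$. Lower semicontinuity and H\"older's inequality give
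$$H^0(\nu)\le\liminf\min H^{\beta_0}\le\limsup H^{\beta_0}(t\nu')\le H^0(\nu')^t.$$
Letting $t\to1$ shows that $\nu$ is a multiplier for $\beta_0=0$. Then $u_\nu$ is radial and depends only on $x_3$. So it is constant, and $\nu=t_0\delta_0$.

The function $H^0(t\delta_0)$ is strictly convex and equals one at $t=0$ and $t=1$, so $0<t_0<1$. The law $G$ of Lemma 2.2 is then centred normal with variance $v=(1-t_0/2)^{-1}>1$ in each coordinate, and $\bar g(0)=0$. But then
$$\bar g(\beta)=-\tfrac12(v-1)|\beta|^2+O(|\beta|^4),$$
which contradicts $\bar g\ge0$.

So the support is infinite. Choose in it non-zero points $\beta_1,\dots,\beta_k$ with $\beta_i\ne\pm\beta_j$ for $i\ne j$. For a generic unit vector $e$, the numbers $a_j=|\beta_j\cdot e|$ are distinct and positive. A linear relation between $1$ and the $g_\theta(\cdot)(\beta_j)$, restricted to $x=te$ and differentiated, reads
$$\sum c_j(t/2-a_j\tanh a_jt)=0.$$
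If some $c_j\ne0$, the term with the largest such $a_j$ has a pole at $\pi\sqrt{-1}/(2a_j)$ that no other term cancels. So there is no relation. Corollary 3.1 applies for every $k$, and (4.2) is proved.

\vspace{3mm}
{\bf C. Four normal laws.}

\vspace{2mm}
Let $N=1$, $B=\{0,1\}$ and $\beta_0=0$. Take normal laws in $\R^2$ with identity covariance. Their means are $(0,0),(1,0)$ for $m=0$, and $(2,0),(0,4)$ for $m=1$. All hypotheses of Theorem 2.1 of \cite{OSZ} hold, and both of its infima equal $\min(2^2,4^2)/8=1/2$.

However, the MLE picks the mean nearest to the sample average. An error requires the first coordinate of the average to be at least $3/2$, or the second to be at least $2$. Hence $Q_n\le2e^{-9n/8}$, and the lower bound of \cite{OSZ} fails.

\section{Concluding remarks.}

{\bf Infinitely many discrete values.} Let $N=\infty$, and suppose that for some $t>0$
$$\E\sup_{m>m_0,\ \beta\in B}e^{t\eta(\xi,m,\beta)}\to0\qquad(m_0\to\infty).$$
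Given $K$, take $m_0$ so large that this expectation is at most $e^{-K}$. Points with $m>m_0$ then contribute at most $e^{-Kn}$ to (1.1), and they have $J(\theta)\ge K$. So Theorems 2.1 and 2.2 remain true if their conditions hold for all large finite truncations.

\vspace{2mm}
{\bf Penalties.} Both theorems survive a penalty of size $O(\ln n)$ on the log-likelihood, as in AIC or BIC. The proof of Lemma 2.2 leaves the margin $\delta$, and in (2.5) only $z$ changes.

\vspace{2mm}
{\bf What is not settled.} We do not know whether $(\ln Q_n+nI)/n^\gamma$ converges under (C), nor the exact order of the correction in (4.2). The power of $n$ on the right of (2.2) has not been optimized. Nested families violate our standing assumption and are not covered.

\end{document}
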